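# One Bit of Feedback: Sharp Load-Balancing Guarantees for Adaptive Noise in Sparse Mixtures of Prompt Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The continual learning method SMoPE spreads its load across prompt experts with *adaptive noise*, a fixed penalty on the normalized scores of experts whose accumulated usage is at or above average. We determine how much balance this mechanism guarantees. Suppose that input-dependent penalties of the same size could balance the experts perfectly, and that the usage counters are refreshed after each task of $m$ inputs. Then the worst-case long-run total variation distance from uniform usage is exactly

$$\gamma_m=\frac{1}{1+m(e^{1/m}-1)} .$$

This constant increases from $1/e$ for per-input updates to $1/2$ for large tasks. The value $1/e$ is optimal among all controllers that fix a penalty vector within the same budget before seeing the input, even if they use real-valued penalties and know the input distribution. A quota-based threshold recovers $1/e$ for every task size. Finally, more noise can destroy balance: the mechanism can alternate between balancing and failing arbitrarily many times as the noise level grows.

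## 1 Introduction

Prefix tuning can be viewed as adding experts to mixture of experts (MoE) models inside an attention head (Le et al., 2024). SMoPE (Le et al., 2025) uses this view for continual learning. It keeps one prompt for all tasks and activates only $K$ of its experts per input. This limits interference only if different inputs actually reach different experts.

To encourage that, SMoPE applies *adaptive noise*. Every expert whose accumulated activation frequency is at least the average loses $\epsilon$ times the range of the current scores. This component gives the largest gain in the ablation of Le et al. (2025), from $79.12$ to $85.36$ final accuracy on CUB-200. Their theory concerns score aggregation, and the evidence for adaptive noise is empirical.

The mechanism keeps one bit per expert, refreshes that bit once per task, and never increases the penalty on an expert that stays overloaded. No rule with such a bounded penalty can revive an expert whose score is always far below the others. The fair comparison is therefore with what the same budget could have achieved.

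> ***(Q)*** *If penalties of size $\epsilon$ are able to balance the prompt experts, how close to balance does adaptive noise come?*

We answer this by viewing adaptive noise as a greedy online matching in which capacities are refilled, can be overdrawn, and are observed with a delay.

**Contributions.** **1.** We find the exact worst-case imbalance for every task size. The upper bound allows the scores to depend arbitrarily on past training. **2.** We show that per-input adaptive noise is minimax optimal among bounded penalty controllers, and that a change of threshold recovers this optimum with per-task updates. **3.** We show that balance is not monotone in $\epsilon$, already with four experts.

## 2 Background and Related Work

### 2.1 Adaptive Noise

Consider one head with $L$ prompt experts, of which $K<L$ are selected. Let $\mathrm{Top}(x)$ be the indices of the $K$ largest coordinates of $x\in\mathbb R^L$, with ties broken by index. As Le et al. (2025) observe, adaptive noise selects

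$$\mathrm{Top}(s-\epsilon\mathbf 1_A).$$

Here $s\in[0,1]^L$ is the min–max normalized score vector, and $A$ is the set of experts used at least as often as the average.

### 2.2 Load Balancing

Auxiliary-loss-free balancing (Wang et al., 2024) also shifts routing scores. It has been studied as a primal–dual method (Han and Zhong, 2025) and as feedback control (Hou and Yurtsever, 2026). Its biases accumulate over time, whereas adaptive noise has a fixed budget and two penalty levels.

Comparison with the mean load also drives the Mean-Thinning process, which keeps the load gap logarithmic in the number of bins (Los et al., 2023). There the candidate bins are uniform samples, while here they come from an arbitrary score distribution. Herding caused by stale load information was studied by Mitzenmacher (2000).

### 2.3 Online Matching

Greedy matching has competitive ratio $1/2$ under adversarial arrivals and $1-1/e$ under random arrivals (Karp et al., 1990; Goel and Mehta, 2008). The latter ratio can be beaten when the distribution is known (Feldman et al., 2009).

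The closest model to ours is matching with budget refills (Cherifa et al., 2024). That work analyzes Balance on adversarial graphs and Greedy on Erdős–Rényi graphs, with current budget information and no overdrafts. In Feng and Niazadeh (2022), batches help because the algorithm sees each batch before allocating it. Here they only delay feedback.

Our exponential weights are inspired by the primal–dual analysis of Devanur et al. (2013), and our nested lists adapt the triangular instance of Karp et al. (1990). To our knowledge, the curve $\gamma_m$ and the lower bound for all bounded penalty controllers are new.

## 3 Methodology

### 3.1 Problem Setting

**Task Streams.** Tasks $t=0,1,\dots$ each contain $m$ normalized score vectors. Let $\mathcal F_t$ be the history before task $t$. The joint law of these vectors given $\mathcal F_t$ is arbitrary, which allows both distribution shift and training of the keys.

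Let $b_j(t)\le m$ be the number of inputs of task $t$ that select expert $j$, and put

$$C_j(t)=\sum_{u<t}b_j(u),\qquad \lambda=\frac{mK}{L}.$$

The mean count before task $t$ is $\lambda t$. Adaptive noise therefore penalizes $A_t=\{j:C_j(t)\ge\lambda t\}$ throughout that task. We call the other experts *free*, and write $a_j(t)=\mathbf 1\{j\notin A_t\}$.

The *imbalance* after $T$ tasks is the total variation distance from uniform usage:

$$\mathrm{Imb}_T=\frac12\sum_{j}\Big|\frac{C_j(T)}{mKT}-\frac1L\Big|=\frac{1}{L\lambda T}\sum_j\big(\lambda T-C_j(T)\big)^+ .$$

**Counting Convention.** Our counters record the penalized selections. SMoPE trains its keys toward these selections with a router loss, and updates the frequencies in a separate pass after each task. Our model is the idealization in which that pass reproduces the selections made in training.

**Definition 3.1 (Balanceable stream).** Let $\Delta\in[0,1]$. A stream is *$(\epsilon,\Delta)$-balanceable* if each input can be given its own, possibly random, penalty vector $\beta\in[0,\epsilon]^L$ such that the counts $b_j^*(t)$ of the selections $\mathrm{Top}(s-\beta)$ satisfy

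$$\sum_j\big(\lambda-\mathbb E[b_j^*(t)\mid\mathcal F_t]\big)^+\le\Delta L\lambda\qquad\text{almost surely, for all }t .$$

When $\Delta=0$, the stream is *$\epsilon$-balanceable*.

### 3.2 Adaptive Noise and Greedy Matching

The first observation is that adaptive noise selects as many free experts as its budget permits.

**Lemma 3.2.** *For all $s$, all $A$, and all $\beta\in[0,\epsilon]^L$,*

$$|\mathrm{Top}(s-\epsilon\mathbf 1_A)\setminus A|\ge|\mathrm{Top}(s-\beta)\setminus A| .$$

*Proof.* Call the two selections $S$ and $S'$. If the inequality fails, there are $j\in S'\setminus S$ outside $A$ and $i\in S\setminus S'$ inside $A$. Then $j$ ranks above $i$ in $s-\beta$. Replacing $\beta$ by $\epsilon\mathbf 1_A$ cannot lower the score of $j$ or raise that of $i$. So $j$ still ranks above $i$, which contradicts $i\in S$ and $j\notin S$. ∎

Consequently, on an $(\epsilon,\Delta)$-balanceable stream, every $\mathcal F_t$-measurable choice of the penalized set satisfies

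$$\mathbb E\Big[\sum_j a_j(t)\big(b_j(t)-\lambda\big)\Bigm|\mathcal F_t\Big]\ge-\Delta L\lambda. \tag{1}$$

When $\Delta=0$, the free experts thus receive their fair share as a group. The difficulty is that this share may go to experts just below the mean, while those far below it receive nothing.

## 4 Main Results

All proofs are in Appendix A.

### 4.1 The Exact Worst-Case Imbalance

**Theorem 4.1.** *On every $(\epsilon,\Delta)$-balanceable stream and for every $T\ge1$, adaptive noise satisfies both*

$$\mathbb E\,\mathrm{Imb}_T\le\gamma_m+(1-\gamma_m)\Delta+\frac{5L}{T}, \tag{2}$$

$$\mathbb E\,\mathrm{Imb}_T\le\frac{1-K/L+\Delta}{2}+\frac{L}{2KT}. \tag{3}$$

**Theorem 4.2.** *Fix $K\ge1$ and $\epsilon_0\in(0,1)$. There are $\epsilon_0$-balanceable streams on which adaptive noise behaves as follows for every $\epsilon\in[\epsilon_0,1)$.*

*(a) For each $m\ge1$ and $\delta>0$, some $L$ and some stream of independent tasks, identically distributed after finitely many tasks, give*

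$$\liminf_{T\to\infty}\mathbb E\,\mathrm{Imb}_T\ge\gamma_m-\delta .$$

*(b) If $L/K\ge7$ is an odd integer, some law of i.i.d. inputs gives, for every $m$,*

$$\liminf_{T\to\infty}\mathbb E\,\mathrm{Imb}_T\ge\frac12-\frac{3K}{2L}-L^2e^{-m/(2L^4)} .$$

These theorems have three consequences.

*(i) The answer to (Q).* For every $K$ and every $\epsilon\in(0,1)$, the supremum of $\limsup_T\mathbb E\,\mathrm{Imb}_T$ over all $L$ and all $\epsilon$-balanceable streams equals $\gamma_m$.

| Inputs per update $m$ | 1 | 2 | 4 | 8 | 64 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Worst-case imbalance $\gamma_m$ | 0.368 | 0.435 | 0.468 | 0.484 | 0.498 | 0.5 |

*(ii) At least halfway from collapse.* Collapse onto $K$ experts has imbalance $1-K/L$. By (3), adaptive noise gets at least halfway from this value to the benchmark $\Delta$ in the long run. For the SMoPE configuration $L=25$, $K=5$ and $\Delta=0$, the bound is $0.4+2.5/T$, against $0.8$ for collapse.

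*(iii) A larger budget need not help.* In Theorem 4.2(b) with large $L/K$ and $m$, almost half of the experts are almost never selected. This holds for $\epsilon$ arbitrarily close to $1$, although an arbitrarily small budget $\epsilon_0$ would suffice for balance.

### 4.2 Optimality Among Penalty Controllers

A *penalty controller* chooses a vector $\beta\in[0,\epsilon]^L$ before each input and then selects $\mathrm{Top}(s-\beta)$. It may use all earlier inputs, the input distribution, and private randomness. This class contains adaptive noise, as well as auxiliary-loss-free balancing on normalized scores with clipped biases.

The *quota rule* is the following controller. It splits the tasks into epochs of $H$ tasks. Before each task, it penalizes by $\epsilon$ the experts already selected at least $\lambda H$ times in the current epoch.

**Theorem 4.3.** *Fix $K\ge1$ and $\epsilon\in(0,1)$.*

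*(a) For each $\delta>0$, there are $L$ and an $\epsilon$-balanceable law of i.i.d. inputs on which every penalty controller has $\mathbb E\,\mathrm{Imb}_T\ge1/e-\delta$ for all $m$ and $T$.*

*(b) On every $(\epsilon,\Delta)$-balanceable stream, for every $m$ and every multiple $T$ of $H$, the quota rule satisfies*

$$\mathbb E\,\mathrm{Imb}_T\le\frac1e+\Big(1-\frac1e\Big)\Delta+\frac{L}{KH}.$$

Since $\gamma_1=1/e$, adaptive noise with per-input updates is minimax optimal. In the worst case, real-valued penalties and knowledge of the distribution give no advantage over one bit per expert.

Part (b) follows from (1) by the classical argument for greedy matching under i.i.d. arrivals (cf. Goel and Mehta, 2008). It shows that infrequent updates alone do not force the excess $\gamma_m-1/e$. That excess comes from combining them with the running mean as the threshold.

### 4.3 More Noise Can Destroy Balance

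Le et al. (2025) treat $\epsilon$ as a dial between concentrated and uniform usage. In general the dependence is not monotone, a phenomenon analogous to the paradox of Braess (1968).

**Theorem 4.4.** *Let $0<\epsilon_0<\alpha_1<\alpha_1'<\dots<\alpha_\ell<\alpha_\ell'<1$, $K=1$ and $L=4\ell$. There is a task of $16\ell$ inputs whose endless repetition is $\epsilon$-balanceable for all $\epsilon>\epsilon_0$, and on which adaptive noise satisfies*

$$\lim_{T\to\infty}\mathrm{Imb}_T=\begin{cases}1/(48\ell),&\epsilon\in\bigcup_i(\alpha_i,\alpha_i'),\\[2pt]0,&\epsilon\in(\epsilon_0,1)\setminus\bigcup_i[\alpha_i,\alpha_i'].\end{cases}$$

## 5 Discussion and Conclusion

Adaptive noise has a distribution-free guarantee, and its worst case is determined by how many inputs pass between counter updates. Per-input updates, or a quota in place of the running mean, attain the best long-run guarantee available to a bounded penalty controller. Improving on $1/e$ requires a larger budget or penalties that depend on the current input.

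The results concern expert utilization under the counting convention of Section 3.1, and they do not bound accuracy or forgetting. The lower bounds are worst-case constructions. They can occur with fixed keys whenever the head dimension is at least $L$, since linearly independent projected keys can produce any score vector. Whether trained networks come close to them is an empirical question.

We also leave open the exact constant for fixed $L$ and $K$. For large tasks and odd $L/K\ge7$, our bounds place it between $\frac12-\frac{3K}{2L}$ and $\frac12-\frac{K}{2L}$.

## Reproducibility Statement

This paper contains no experiments. Appendix A gives all constructions and proofs, and none depends on computation.

## References

- D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 1968.
- M. Cherifa, C. Calauzènes, V. Perchet. Dynamic online matching with budget refills. arXiv:2405.09920, 2024.
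- N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.
- J. Feldman, A. Mehta, V. Mirrokni, S. Muthukrishnan. Online stochastic matching: Beating $1-1/e$. *FOCS*, 2009.
- Y. Feng, R. Niazadeh. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581, 2022.
- G. Goel, A. Mehta. Online budgeted matching in random input models with applications to Adwords. *SODA*, 2008.
- X. Y. Han, Y. Zhong. A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915, 2025.
- Y. Hou, A. Yurtsever. Rethinking MoE load balancing as feedback control. arXiv:2611.09252, 2026.
- R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
- M. Le et al. Mixture of experts meets prompt-based continual learning. *NeurIPS*, 2024.
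- M. Le, B. N. Dao, H. Nguyen, Q. Tran, A. Nguyen, N. Ho. One-prompt strikes back: Sparse mixture of experts for prompt-based continual learning. arXiv:2509.24483, 2025.
- D. Los, T. Sauerwald, J. Sylvester. Mean-biased processes for balanced allocations. arXiv:2308.05087, 2023.
- M. Mitzenmacher. How useful is old information? *IEEE Transactions on Parallel and Distributed Systems*, 2000.
- L. Wang et al. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

---

# Supplement to "One Bit of Feedback"

## A Theoretical Analysis of Adaptive Noise

**Notation.** Write $\rho=K/L$, so that $\lambda=m\rho$, and write $\gamma=\gamma_m$. The *deficit* of expert $j$ is $d_j(t)=\lambda t-C_j(t)$. An expert is free exactly when its deficit is positive, and the deficits sum to zero. A selection is *free* if it occurs in a task during which the selected expert is free.

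We repeatedly use one fact about periodic sequences. If a $p$-periodic sequence in $[0,1]$ has mean $\mu$, then any $k$ consecutive terms sum to at most $\mu k+p$.

### A.1 Proof of Theorem 4.1

**Roadmap.** We prove inequalities that hold along every trajectory of a single expert, then sum them over the experts and apply (1). Constant weights give (3). For (2), the weight of a task depends on its position between consecutive integer values of the mean count.

Fix an expert and drop its index. Two elementary bounds will be used. First, the count is below $\lambda t+m$ just after any task $t$ in which the expert is free. Hence

$$\sum_{t\le u}a(t)b(t)\le\lambda u+m\qquad\text{for all }u\ge0. \tag{4}$$

Second, suppose $d(T)>0$, and let $u<T$ be the last time with $d(u)\le0$. Such a time exists because $d(0)=0$. Then $a(u)=0$, $a(t)=1$ for $u<t<T$, and

$$d(T)\le\lambda+\sum_{u<t<T}\big(\lambda-b(t)\big)\le\lambda(T-u). \tag{5}$$

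**Step 1 — Constant weights.** Put $\kappa=(1-\rho)/2$ and

$$\Psi=\Big(1-\frac\rho2\Big)d(T)^++\frac\rho2\,d(T)^-+\frac12\sum_{t<T}a(t)\big(b(t)-\lambda\big).$$

We claim that $\Psi\le\kappa\lambda T+m/2$. Note that $b(t)\le m$ implies $b(t)-\lambda\le2\kappa\, b(t)$.

If $d(T)>0$, take $u$ as in (5). By (4) and (5), the sum in $\Psi$ is at most $2\kappa(\lambda u+m)+\lambda-d(T)$. Therefore

$$\Psi\le\kappa\, d(T)+\kappa(\lambda u+m)+\frac\lambda2\le\kappa\lambda T+\frac m2 .$$

If $d(T)\le0$, let $u$ be the last task before $T$ in which the expert is free, or $u=0$ if there is none. Then $d(u)\ge0$, so $d(T)^-\le(m-\lambda)(T-u)$. Since $\rho(m-\lambda)/2=\kappa\lambda$, inequality (4) gives

$$\Psi\le\kappa\lambda(T-u)+\kappa(\lambda u+m)\le\kappa\lambda T+\frac m2 .$$

Now sum over the experts, use $\sum_jd_j(T)^+=\sum_jd_j(T)^-$, and apply (1). This gives

$$L\lambda T\;\mathbb E\,\mathrm{Imb}_T\le L\Big(\kappa\lambda T+\frac m2\Big)+\frac12\Delta L\lambda T,$$

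which is (3).

**Step 2 — Reduction to $\lambda<1/2$.** If $\lambda\ge1/2$, then $\rho\ge1/(2m)$, and

$$1\le m(e^{1/m}-1)=\sum_{k\ge0}\frac{m^{-k}}{(k+1)!}\le\sum_{k\ge0}(2m)^{-k}\le\frac1{1-\rho}.$$

Thus $\kappa\le\gamma\le1/2$, and (3) implies (2). From now on assume $\lambda<1/2$.

**Step 3 — Position-dependent weights.**

**Lemma A.1.** *There is a deterministic $L$-periodic sequence $w_t\in[0,1]$ with mean $1-\gamma$ such that, along every trajectory and for every $u\ge0$,*

$$\sum_{t<u}w_t\,a(t)\big(b(t)-\lambda\big)\le\gamma\lambda u+2\lambda L. \tag{6}$$

*Proof.* It suffices to construct weights with mean at least $1-\gamma$. Scaling them down preserves (6), because its right side is nonnegative.

*Rounds.* Let round $r$ be $\{t\in\mathbb Z:r-1<\lambda t\le r\}$, and let $R_r\in\{\lfloor1/\lambda\rfloor,\lceil1/\lambda\rceil\}$ be its size. The shift $t\mapsto t+L$ maps round $r$ to round $r+mK$. Hence $\lambda R_r$ is $mK$-periodic with mean $1$. Counts are integers, so the expert is free at a task $t$ of round $r$ exactly when $C(t)\le r-1$.

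Number the expert's selections $1,2,\dots$ chronologically. Call a free selection with number $k$, made in round $r$, *timely* if $k\ge r$ and *late* if $k<r$. Since the count is nondecreasing, two facts hold.

- **(F1)** All timely selections of a round belong to a single task. If this is the $i$-th task of the round, the expert is free in exactly the first $i$ tasks of that round.
- **(F2)** If selection $k$ is late, the expert is free throughout round $k$, and round $k$ contains no timely selection.

Give each selection the weight of its task, and define the *credit* of round $r$ by

$$V_r=\lambda\sum_{t\in\text{round }r,\ 0\le t<u}w_t\,a(t)\ge0 .$$

The left side of (6) is the total weight of the free selections before task $u$, minus $\sum_rV_r$.

*Case $m\ge2$.* Let

$$G(x)=\gamma\int_0^xe^{\min(y,1)/m}\,dy .$$

This function is convex, and it satisfies

$$G(1)=1-\gamma,\qquad m\big(G'(x)-\gamma\big)=G(\min(x,1)).$$

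In particular, $\gamma\le G'\le\gamma+(1-\gamma)/m\le1$. Give the $i$-th task of each round the weight

$$\frac{G(i\lambda)-G((i-1)\lambda)}{\lambda}\le G'(i\lambda).$$

The mean weight equals the mean of $G(\lambda R_r)$ over a period. By Jensen's inequality it is at least $G(1)=1-\gamma$.

We pay for the excess $w_t-\gamma$ of each free selection with credits. By (F1), round $r$ has at most $m$ timely selections. If they lie in its $i$-th task, their total excess is at most

$$m\big(G'(i\lambda)-\gamma\big)\le G(i\lambda)=V_r .$$

A late selection with number $k$ has excess at most $(1-\gamma)/m\le(1-\gamma)/2$. By (F2), $V_k=G(\lambda R_k)$. Since $R_k\ge2$ and $\lambda(R_k+1)>1$, we have $\lambda R_k>2/3$. Moreover,

$$G(2/3)\ge\frac{2\gamma}3\ge\frac{\gamma e^{1/2}}3\ge G(1)-G(2/3).$$

Thus $V_k\ge(1-\gamma)/2$, which pays for this selection.

Different late selections have different numbers, and by (F2) none of their credits is used by a timely selection. No credit is therefore spent twice. By (4), the left side of (6) is at most $\gamma(\lambda u+m)$, and $m\le\lambda L$.

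*Case $m=1$.* Give the $i$-th task of round $r$ the weight $(1-\lambda)^{R_r-i}$, and put $q_r=(1-\lambda)^{R_r}$. The first $i$ weights of the round, multiplied by $\lambda$, sum to $(1-\lambda)^{R_r-i}-q_r$.

Write $1/\lambda=R+f$ with $R$ an integer and $0\le f<1$. A fraction $f$ of the rounds have size $R+1$, and the others have size $R$. So the $K$-periodic sequence $q_r$ has mean

$$(1-\lambda)^R(1-f\lambda)\le e^{-\lambda(R+f)}=\gamma .$$

The mean weight equals the mean of $1-q_r$, which is at least $1-\gamma$.

Since $m=1$, a timely selection in round $k$ has number exactly $k$. By (F1), its weight is $V_k+q_k$. By (F2), a late selection with number $k$ has weight at most $1=V_k+q_k$. The free selections before task $u$ have distinct numbers, all at most $\lceil\lambda u\rceil$. So the left side of (6) is at most

$$\sum_{k=1}^{\lceil\lambda u\rceil}q_k\le\gamma(\lambda u+1)+K\le\gamma\lambda u+2\lambda L,$$

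where we used $\lambda L=K$. ∎

**Step 4 — Summation.** We claim that

$$d(T)^++\sum_{t<T}w_t\,a(t)\big(b(t)-\lambda\big)\le\gamma\lambda T+4\lambda L. \tag{7}$$

If $d(T)\le0$, this follows from (6) with $u=T$. Otherwise take $u$ as in (5). The left side of (7) is then at most

$$\lambda+\sum_{u<t<T}(1-w_t)\big(\lambda-b(t)\big)+\gamma\lambda u+2\lambda L .$$

The sequence $1-w_t$ has mean $\gamma$, so the middle sum is at most $\lambda(\gamma(T-u)+L)$. This proves (7).

Finally, sum (7) over the experts and apply (1), together with $\sum_{t<T}w_t\le(1-\gamma)T+L$:

$$L\lambda T\;\mathbb E\,\mathrm{Imb}_T\le L(\gamma\lambda T+4\lambda L)+\Delta L\lambda\big((1-\gamma)T+L\big).$$

Since $\Delta\le1$, this gives (2). ∎

### A.2 Proof of Theorem 4.2

**Reduction to lists.** It suffices to treat $K=1$. For general $K$, replace each expert by $K$ copies with identical scores. In the constructions below, the copies are always selected together, so $\lambda$ and the imbalance do not change.

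A *list* is an ordered sequence of distinct experts that omits at least one expert. It represents an input in which the listed experts have strictly decreasing scores in $(1-\epsilon_0,1]$, starting at $1$, and all other experts have score $0$.

For $\epsilon\in[\epsilon_0,1)$, adaptive noise selects the first free expert on the list, or the first listed expert if none is free. The benchmark can select any listed expert by penalizing all the others by $\epsilon_0$.

#### Part (a)

**Step 1 — Construction.** Fix $\zeta>e^{1/m}-1$. Take a large $n$ and an even $z$, with $z/n\to\zeta$ as $n\to\infty$. The $L=1+mz+n$ experts are:

- a hub $h$;
- middle experts $x_{c,i}$, with class $c\in\{0,\dots,m-1\}$ and $1\le i\le z$;
- a set $\mathcal N$ of $n$ further experts.

A *regular task* draws a uniform expert $J$ and contains $m$ copies of the list

$$\begin{cases}(h),&J=h,\\(h,x_{c,1},\dots,x_{c,i}),&J=x_{c,i},\\(h,\text{ all middle experts in lexicographic order},\,J),&J\in\mathcal N.\end{cases} \tag{8}$$

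Task $0$ is regular. It selects only $h$, since all experts start penalized.

Next comes a finite warm-up. For $c\ne0$, pair the experts of class $c$ with those of class $m-c$. A class paired with itself is split into pairs, which is possible because $z$ is even. For each pair $(j,j')$, with $j$ in class $c$, run one task containing $c$ copies of $(j,J)$ and $m-c$ copies of $(j',J)$. Here $J$ is a fresh uniform expert, and a repeated entry is deleted.

Both $j$ and $j'$ still have count zero, so they are free and receive these inputs. After the warm-up, every expert of class $c$ has count $c$. All later tasks are regular. Selecting $J$ in every task shows that the entire stream is $\epsilon_0$-balanceable.

**Step 2 — One whole class is free at the start of each round.** We use the rounds from the proof of Lemma A.1. A middle expert is selected only while it is free. After the warm-up, its count remains congruent to its class modulo $m$.

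Consider a round $r$ that starts after the warm-up. Any earlier selection of a middle expert occurred in a task that it entered with count at most $r-2$. Its count at the start of round $r$ is therefore at most $r-2+m$. For the class $c\equiv r-1\pmod m$, the congruence improves this bound to $r-1$. Hence all $z$ experts of that class start the round free.

**Step 3 — That class is rarely exhausted.** An expert of $\mathcal N$ can be selected in round $r$ only after every expert of class $c$ has been selected in that round. Moreover, $x_{c,i}$ can be selected only after $x_{c,1},\dots,x_{c,i-1}$ have been, and only in a task whose list contains it. A list contains it with probability $(n+z-i+1)/L$.

Count tasks from the start of the round. Put $\tau_0=0$, and let $\tau_i$ be the first task after $\tau_{i-1}$ whose list contains $x_{c,i}$. By induction, $x_{c,i}$ is not selected in this round before $\tau_i$. The increments $\tau_i-\tau_{i-1}$ are independent geometric variables, so

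$$\mathbb E\tau_z=L\sum_{k=1}^z\frac1{n+k}=L\big(\log(1+\zeta)+o(1)\big),\qquad\operatorname{Var}\tau_z\le z(L/n)^2=O(L).$$

The round has at most $L/m+1$ tasks, and $\log(1+\zeta)>1/m$. By Chebyshev's inequality, the probability that it selects any expert of $\mathcal N$ is $O(1/L)$, uniformly in $r$.

The imbalance is at least $n/L$ minus the share of selections received by $\mathcal N$. Hence

$$\liminf_T\mathbb E\,\mathrm{Imb}_T\ge\frac nL-O(1/L)=\frac1{1+m\zeta}-o(1).$$

Choose $\zeta$ close to $e^{1/m}-1$, and then $n$ large. ∎

#### Part (b)

**Step 1 — Construction.** Write $L=2n+3$ and $z=n+2$. The experts are $h$, $x_1,\dots,x_z$, and a set $\mathcal N$ of size $n\ge2$. Draw the inputs independently from the following law.

| List | Probability | Benchmark selects |
|---|---|---|
| $(h)$ | $1/L$ | $h$ |
| $(h,x_i)$, for each $i$ | $(1-\frac1{2z})/L$ | $x_i$ |
| $(h,x_1,\dots,x_z,j)$, for each $j\in\mathcal N$ | $1/L$ | $j$ |
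| $(h,x_1,\dots,x_z)$ | $1/(2L)$ | a uniform $x_i$ |

The benchmark selects each expert with probability $1/L$. Call the last two kinds of list *long*. Their total probability is $(z-3/2)/L$.

Call a task *typical* if each list $(h,x_i)$ occurs at most $\lambda$ times and long lists occur at most $(z-1)\lambda$ times. By Hoeffding's inequality and a union bound, a task is atypical with probability at most $Le^{-m/(2L^4)}$.

**Step 2 — Some middle expert remains free.** Let $t>L$, and suppose that the preceding $L$ tasks are typical. Every $x_i$ is free at task $1$ and is selected only while free.

Suppose $x_i$ is penalized at task $t$, and let $u<t$ be the last task in which it was free. Then

$$0\le C_{x_i}(t)-\lambda t<b_{x_i}(u)-\lambda(t-u).$$

Since $b_{x_i}(u)\le m=\lambda L$, we have $t-u<L$, so task $u$ is typical. This gives $b_{x_i}(u)\le z\lambda$, and therefore $t-u\le z-1$.

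We also have $b_{x_i}(u)>\lambda$, so $x_i$ received a long list in task $u$. It was therefore the first free middle expert in that task. Distinct penalized middle experts thus have distinct values of $u$, and at most $z-1$ of them are penalized at task $t$.

It follows that task $t$ selects no expert of $\mathcal N$. The expected long-run share of $\mathcal N$ is therefore at most $L^2e^{-m/(2L^4)}$, while its fair share is $n/L=\frac12-\frac3{2L}$. ∎

### A.3 Proof of Theorem 4.3

#### Part (a)

The idea is to randomize the scale of the score differences. At most scales, any fixed real-valued penalty vector is too coarse or too fine to reorder the eligible experts.

**Step 1 — Construction.** Take $B=1+z+n$ blocks of $K$ experts each, so that $L=KB$. There is a hub block $h$, middle blocks $x_1,\dots,x_z$, and $n\ge2$ final blocks. Give the non-hub experts distinct priorities $o_j\in\{1,\dots,L\}$, decreasing along this order of the blocks.

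For each input, draw a uniform block $J$ and form the list of blocks (8), with a single class. Independently, draw $\eta$ uniformly from $\{\epsilon(2L)^{-k}:1\le k\le M\}$. The scores are

$$s_j=\begin{cases}1,&j\text{ in the hub},\\1-\epsilon+\eta\,o_j,&j\text{ in another listed block},\\0,&\text{otherwise}.\end{cases}$$

Penalizing every expert outside $J$ by $\epsilon$ selects exactly the block $J$. Hence the law is $\epsilon$-balanceable.

**Step 2 — Good scales.** Condition on the controller's vector $\beta$, which is independent of $(J,\eta)$. Call $\eta$ *good* if no coordinate of $\beta$ lies in $[\eta,L\eta]$. These $M$ intervals are disjoint, so $\eta$ is good with probability at least $1-L/M$.

Fix a good $\eta$, and call a non-hub expert *open* if $\beta_j<\eta$. The $K$ hub experts have penalized scores at least $1-\epsilon$. A non-hub expert that is unlisted or not open has a penalized score below $1-\epsilon$, so it is not selected.

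Open listed experts are ranked by priority. Indeed, their scores differ by at least $\eta$, while their penalties differ by less than $\eta$.

**Step 3 — A weighted load bound.** Define $\theta_j\in[0,1]$ to be $0$ on the hub, $n/(B-i)$ on block $x_i$, and $1$ on the final blocks.

Let $O$ consist of the $K$ open middle experts of highest priority, or all open middle experts if there are fewer than $K$. The listed middle blocks always form an initial segment. Hence no middle expert outside $O$ is selected.

Block $x_i$ is listed with probability $(B-i)/B$. Each member of $O$ therefore contributes at most $n/B$ to the expected total $\theta$-weight of the selection.

A final block is listed with probability $n/B$. If one of its experts is selected, then all of $O$ is selected, so at most $K-|O|$ final experts are selected. For good $\eta$, the expected total weight is thus at most

$$|O|\,\frac nB+(K-|O|)\,\frac nB=\frac{Kn}B .$$

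For other $\eta$, the total weight is at most $K$. The frequencies $f_j=C_j(T)/(mKT)$ therefore satisfy $\mathbb E\sum_j\theta_jf_j\le n/B+L/M$. Since $\theta_j\in[0,1]$,

$$\mathbb E\,\mathrm{Imb}_T\ge\mathbb E\sum_j\theta_j\Big(\frac1L-f_j\Big)\ge\frac nB\sum_{k=n+1}^{B-1}\frac1k-\frac LM .$$

With $n=\lfloor B/e\rfloor$, the first term tends to $1/e$ as $B\to\infty$. Choose $B$ large, and then $M$ large. ∎

#### Part (b)

By convexity of total variation, it suffices to treat one epoch. Here "free" means unpenalized by the quota rule. Let $P_i$ be the total number of free selections in the first $i$ tasks of the epoch.

Each penalized expert has at least $\lambda H$ free selections, so at least $L-P_i/(\lambda H)$ experts are free in the next task. By (1),

$$\mathbb EP_{i+1}\ge(1-1/H)\,\mathbb EP_i+\lambda L(1-\Delta).$$

Iterating gives $\mathbb EP_H\ge L\lambda H(1-\Delta)(1-1/e)$.

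An expert selected $c_j$ times in the epoch has at most $\min(c_j,\lambda H)+m$ free selections. The imbalance of the epoch is therefore

$$1-\frac{\sum_j\min(c_j,\lambda H)}{L\lambda H}\le1-\frac{P_H}{L\lambda H}+\frac{L}{KH}.$$

Taking expectations completes the proof. ∎

### A.4 Proof of Theorem 4.4

**Construction.** First let $\ell=1$, and write $(\alpha,\alpha')$ for the interval. An input *$i\to j$ with gap $g$* has $s_i=1$, $s_j=1-g$, and all other scores $0$. For $\epsilon<1$ with $\epsilon\neq g$, it selects $j$ when $\epsilon>g$, $i$ is penalized and $j$ is free. Otherwise it selects $i$. A *rigid* input at $i$ has a single nonzero score and always selects $i$.

The task consists of the following 16 inputs:

- two copies each of $1\to2$, $2\to3$ and $3\to4$, with gap $\epsilon_0$;
- two copies of $3\to2$, with gap $\alpha$;
- one copy of $1\to4$, with gap $\alpha'$;
- two rigid inputs at expert $1$, two at expert $2$, and three at expert $4$.

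Without penalties, the loads are $(5,4,4,3)$. Redirecting one copy each of $1\to2$, $2\to3$ and $3\to4$ makes all loads equal to $4$. So the stream is $\epsilon$-balanceable for every $\epsilon>\epsilon_0$.

**Trajectories.** We follow $D(t)=C(t)-4t\mathbf 1$, whose nonnegative coordinates are the penalized experts. Each task adds $(1,0,0,-1)$, together with the transfers made by redirected inputs. In every case $D(1)=(1,0,0,-1)$.

*If $\epsilon_0<\epsilon<\alpha$,* the trajectory is eventually periodic:

$$(1,0,0,-1)\to(2,0,-2,0)\to(3,-2,0,-1)\to(2,0,-2,0).$$

*If $\alpha<\epsilon<\alpha'$,* it reaches $(3,-2,0,-1)$ in the same way. Then, for each $k\ge1$,

$$(k+2,-2,0,-k)\to(k+1,2,-4,1-k)\to(k+2,0,-2,-k)\to(k+3,-2,0,-k-1).$$

The total deficit is thus $T/3+O(1)$, out of $16T$ selections.

*If $\alpha'<\epsilon<1$,* the trajectory is periodic again:

$$(1,0,0,-1)\to(1,0,-2,1)\to(2,-2,0,0)\to(1,2,-2,-1)\to(1,0,0,-1).$$

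The limiting imbalances in the three regimes are $0$, $1/48$ and $0$.

For general $\ell$, use $\ell$ disjoint copies of this construction, where copy $i$ has gaps $(\epsilon_0,\alpha_i,\alpha_i')$. The mean count is still $4t$, so the copies evolve separately. If $\epsilon\in(\alpha_i,\alpha_i')$, only copy $i$ drifts, and the limit is $1/(48\ell)$. Outside the closed intervals, all copies stay bounded and the limit is $0$. ∎
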